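\documentclass[12pt]{amsart}

\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title[The cost of an unknown horizon]{A note on the cost of an unknown horizon in the worst case approach with a stochastic interest rate}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study a worst case investor with utility $x^{\gamma}/\gamma$, $0<\gamma<1$, in a complete market with a Hull--White interest rate of nonvanishing volatility. Zawisza's optimal strategy for unrestricted drift uncertainty does not depend on $\gamma$, but it does depend on the horizon. We ask how much capital $C(T)$ a single strategy needs in order to match, at every horizon up to $T$, the robust optimum for unit capital. For unrestricted uncertainty we determine $C(T)-1$ up to absolute constants, for all continuous deterministic coefficients. If the volatility $\sigma$ and the mean reversion $\kappa$ are constant, we find the exact asymptotics: $C(T)\sim\exp(\sigma\sqrt{\kappa^{-3}\log T}-\sigma^{2}/(4\kappa^{3}))$ for $\kappa>0$, an explicit multiple of $T^{3/2}$ for $\kappa=0$, and an explicit multiple of $e^{|\kappa|T}$ for $\kappa<0$. For constant coefficients and a compact convex uncertainty set, the cost has an explicit finite limit if $\kappa>0$ and keeps the order $T^{3/2}$ if $\kappa=0$.
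\end{abstract}

\maketitle

\section{Introduction}

{\O}ksendal and Sulem \cite{OS} showed that, if the interest rate is deterministic, an investor who has no trust in the drift of risky assets should keep all wealth in the bank account. To follow this rule one needs to know neither the utility function nor the date on which the money will be needed. Zawisza \cite{Z} solved the corresponding game in a complete market with a Hull--White interest rate. He found that the bank account is no longer optimal, and observed that the optimal strategy is still independent of risk aversion. It does depend on the horizon, since it replicates the zero coupon bond maturing on that date. We determine how far this result can be improved towards a rule which is also free of the horizon. Our measure is the least capital $C(T)$ with which one strategy does as well, at each date $t\leq T$, as an investor who has unit capital and is told $t$ in advance. With a deterministic rate $C(T)=1$.

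The main result, Theorem \ref{main}, concerns unrestricted uncertainty and every Hull--White model with continuous coefficients and nonvanishing volatility. It says that $C(T)-1$ lies between $1/172$ and $2$ times a number defined by one explicit scalar equation. For constant volatility and mean reversion, Theorem \ref{asym} gives the exact asymptotics. In particular, in the Vasicek model no strategy secures a fixed fraction of the optimum at all horizons, although the cost grows more slowly than any power of $T$. In the last section we restrict the drift to a compact convex set, as is done in \cite[Section 4]{Z}, and take constant coefficients. The cost in the Vasicek model then becomes bounded and we compute its limit. Without mean reversion the restriction does not change the order of growth.

H\"olzermann \cite{H} solved a robust problem in the Vasicek model which also allows uncertain volatilities and correlation, again for a fixed horizon. One known way to remove the horizon is to let the utility evolve in time so that all horizons agree; see Henderson and Hobson \cite{HH} and, under model uncertainty, K\"allblad, Ob{\l}\'oj and Zariphopoulou \cite{KOZ}. We keep the utility fixed. Another way is to optimize the long run growth rate, as Knispel \cite{K} does in a robust setting, but this criterion cannot see losses which are subexponential in $T$. The work closest to our last section is Guasoni and Robertson \cite{GR}. They bound from above the finite horizon loss of the long run portfolio, without model uncertainty. Our lower bounds apply to all strategies.

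We first reduce the unrestricted problem to the pricing of an American claim, by standard superhedging theory \cite{KS}. American bond options have been studied through free boundary problems and variational inequalities (see Chiarolla and De Angelis \cite{CD} and the references therein), but we know of no earlier two-sided estimate or long maturity asymptotics for the claim which arises here. Several of the ideas we use are classical. Pricing a benchmark chosen in hindsight goes back at least to Ordentlich and Cover \cite{OC}. The upper bound in Theorem \ref{main} is a continuous time relative of the threshold bound for prophet inequalities \cite{SC}, and the lower bound combines randomized stopping with the second moment method.

\section{Model description}

We use the market of \cite{Z}. Let $W$ be an $n$-dimensional Brownian motion on $(\Omega,\mathcal{F},P)$, with its augmented filtration $(\mathcal{F}_{t})$, and let
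\[
\begin{cases}
dB_{t}=r_{t}B_{t}\,dt,\qquad B_{0}=1,\\
dS_{t}=\operatorname{diag}(S_{t})[(r_{t}\one+\Sigma_{t}\lambda_{t}^{\top})\,dt+\Sigma_{t}\,dW_{t}],\\
dr_{t}=(b_{t}-\kappa_{t}r_{t})\,dt+a_{t}\,dW_{t}.
\end{cases}
\]
The scalars $b_{t},\kappa_{t}$, the row vectors $a_{t},\lambda_{t}$ and the invertible matrices $\Sigma_{t}$ are deterministic and continuous in $t\geq0$. Throughout the paper $a_{t}\neq0$ for all $t$.

Fix $T>0$. Let $Q$ be the martingale measure on $\mathcal{F}_{T}$, under which $W^{Q}_{t}=W_{t}+\int_{0}^{t}\lambda_{s}^{\top}ds$ is a Brownian motion. A strategy is a progressively measurable row vector $\pi$ with $\int_{0}^{T}|\pi_{s}|^{2}ds<\infty$ a.s. Starting from unit capital, it generates the wealth
\[
X^{\pi}_{t}=B_{t}\,\mathcal{E}\Bigl(\int\pi_{s}\Sigma_{s}\,dW^{Q}_{s}\Bigr)_{t},
\]
where $\mathcal{E}$ is the stochastic exponential. Thus $X^{\pi}/B$ is a positive $Q$-supermartingale.

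The alternative models are the probability measures $Q^{\eta}\sim P$ with densities $\mathcal{E}(\int\eta\,dW)_{T}$, $\eta\in\mathcal{M}$. In Section 3 the uncertainty is unrestricted: as in \cite{Z}, the class $\mathcal{M}$ contains every progressively measurable $\eta$ which defines such a measure with a square integrable density. Let $U(x)=x^{\gamma}/\gamma$ with $0<\gamma<1$. The robust certainty equivalent at the horizon $t\leq T$ and its optimal value are
\[
V_{t}(\pi)=U^{-1}\Bigl(\inf_{\eta\in\mathcal{M}}\E^{\eta}U(X_{t}^{\pi})\Bigr),\qquad V_{t}^{*}=\sup_{\pi}V_{t}(\pi).
\]
Certainty equivalents are proportional to the initial capital, so the cost described in the introduction is
\begin{equation}\label{cost}
C(T)=\inf_{\pi}\ \sup_{0\leq t\leq T}\frac{V_{t}^{*}}{V_{t}(\pi)}.
\end{equation}
We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

\section{The solution}

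Let $p(t)=\E^{Q}[1/B_{t}]$ be the initial price of the bond maturing at $t$, and put
\[
Y_{t}=\frac{1}{p(t)B_{t}},\qquad M_{t}=\E^{Q}[Y_{T}\mid\mathcal{F}_{t}].
\]
The forward measure $Q^{(t)}$, with expectation $\E^{(t)}$, is given by $dQ^{(t)}=Y_{t}\,dQ$. We need the deterministic functions
\begin{gather*}
K_{t}=\int_{0}^{t}\kappa_{s}\,ds,\qquad A_{t}=\int_{0}^{t}e^{2K_{s}}|a_{s}|^{2}ds,\qquad\theta_{t}=\int_{t}^{T}e^{-K_{s}}ds,\\
v_{t}=e^{-2K_{t}}A_{t},\qquad\beta_{t}=\theta_{t}\sqrt{A_{t}},\qquad\Delta_{s,t}=(\theta_{s}-\theta_{t})\sqrt{A_{s}}.
\end{gather*}
Here $v_{t}$ is the variance of $r_{t}$, and $\beta_{t}$ is the standard deviation of the logarithm of the time $t$ price of the bond maturing at $T$.

Let $Z_{t}=\int_{0}^{t}e^{K_{s}}a_{s}\,dW_{s}^{Q}$. The difference $r_{t}-e^{-K_{t}}Z_{t}$ is deterministic, and $\int_{0}^{t}e^{-K_{s}}Z_{s}\,ds=\int_{0}^{t}(\theta_{s}-\theta_{t})\,dZ_{s}$. Since $\E^{Q}Y_{t}=1$, we get
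\begin{equation}\label{Y}
Y_{t}=\exp\Bigl(-\int_{0}^{t}(\theta_{s}-\theta_{t})\,dZ_{s}-\frac12\int_{0}^{t}(\theta_{s}-\theta_{t})^{2}dA_{s}\Bigr).
\end{equation}
By the Girsanov theorem, $Z_{s}^{(t)}=Z_{s}+\int_{0}^{s}(\theta_{l}-\theta_{t})\,dA_{l}$, $s\leq t$, is under $Q^{(t)}$ a Brownian motion run with the clock $A_{s}$. For $t>0$ set $N_{t}=Z_{t}^{(t)}/\sqrt{A_{t}}$. Formula \eqref{Y} gives
\begin{equation}\label{dY}
dY_{t}=-N_{t}Y_{t}\sqrt{v_{t}}\,dt,\qquad Y_{t}/M_{t}=\exp(\beta_{t}N_{t}+\beta_{t}^{2}/2).
\end{equation}
Moreover,
\begin{equation}\label{N}
N_{s}+\Delta_{s,t}=Z_{s}^{(t)}/\sqrt{A_{s}},\qquad0<s\leq t.
\end{equation}
Hence under $Q^{(t)}$ the variables $N_{s}+\Delta_{s,t}$ and $N_{t}$ are jointly normal and standard, with correlation $\sqrt{A_{s}/A_{t}}$.

\begin{prop}\label{red}
We have $V_{t}^{*}=1/p(t)$ and
\[
C(T)=\sup_{\tau\leq T}\E^{Q}Y_{\tau},
\]
where $\tau$ runs over stopping times. The infimum in \eqref{cost} is attained.
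\end{prop}

\begin{proof}
By martingale representation, every bounded and strictly positive density comes from some $\eta\in\mathcal{M}$. For $y>\essinf X_{t}^{\pi}$ take the density proportional to $\one_{\{X_{t}^{\pi}<y\}}+\varepsilon/(1+X_{t}^{\pi})$ and let $\varepsilon\to0$. This gives $V_{t}(\pi)\leq y$, so $V_{t}(\pi)=\essinf X_{t}^{\pi}$. The supermartingale property yields $p(t)V_{t}(\pi)\leq1$. By \eqref{Y}, equality holds for
\begin{equation}\label{bond}
\pi_{s}=-(\theta_{s}-\theta_{t})e^{K_{s}}a_{s}\Sigma_{s}^{-1},\qquad s\leq t.
\end{equation}

By continuity of paths, the supremum in \eqref{cost} is at most $c$ if and only if $cX^{\pi}/B\geq Y$ on $[0,T]$ a.s. This implies $c\geq\E^{Q}Y_{\tau}$ for every $\tau$. Conversely, $\sup_{t\leq T}Y_{t}$ is integrable by \eqref{dY}. The martingale part of the Snell envelope of $Y$ therefore exists, dominates $Y$ and starts from $c=\sup_{\tau}\E^{Q}Y_{\tau}$ (see \cite[Appendix D]{KS}). Being positive, it has the form $cX^{\pi}/B$.
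\end{proof}

The strategy \eqref{bond} and the measure $Q^{(t)}$ form the saddle point of \cite[Proposition 3.2]{Z} for the horizon $t$. Proposition \ref{red} says that $C(T)$ is the price of a deposit which earns the initial forward rates and may be withdrawn at any time. It does not depend on $\gamma$, $b$, $\lambda$ or $\Sigma$.

For $c\geq1$ and $0<t<T$ define
\[
\delta_{t}=\Bigl(\frac{\log c}{\beta_{t}}-\frac{\beta_{t}}{2}\Bigr)^{+},\qquad I(c)=\int_{0}^{T}\varphi(\delta_{t})\sqrt{v_{t}}\,dt.
\]
By \eqref{dY}, $N_{t}>\delta_{t}$ holds exactly when $Y_{t}>cM_{t}$ and $N_{t}>0$. The function $I$ is positive, continuous and nonincreasing, so the equation
\[
c-1=I(c)
\]
has a unique root $c^{*}>1$.

\begin{thm}\label{main}
In every model of Section 2 with unrestricted uncertainty, and for every $T>0$,
\[
\frac{c^{*}-1}{172}\leq C(T)-1\leq2(c^{*}-1).
\]
Moreover, $C(T)\leq c+I(c)$ for every $c\geq1$.
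\end{thm}

\begin{proof}
Let $H_{t}=N_{t}\one_{\{N_{t}>\delta_{t}\}}\sqrt{v_{t}}$. Since $N_{t}$ is standard normal under $Q^{(t)}$, we have $\E^{Q}\int_{0}^{T}Y_{t}H_{t}\,dt=I(c)$.

\smallskip
\emph{Step 1. The upper bound.} Given $\tau$, let $\tau'$ be the first time $t\geq\tau$ at which $Y_{t}\leq cM_{t}$. Then $\tau'\leq T$, because $Y_{T}=M_{T}$. By \eqref{dY},
\[
Y_{\tau}=Y_{\tau'}+\int_{\tau}^{\tau'}N_{t}Y_{t}\sqrt{v_{t}}\,dt\leq cM_{\tau'}+\int_{0}^{T}Y_{t}H_{t}\,dt.
\]
Taking expectations gives $C(T)\leq c+I(c)$. For $c=c^{*}$ this is the upper estimate of $C(T)-1$.

From now on $c=c^{*}$, $I=I(c)=c-1$ and $L=\log c$. Note that $0<L\leq I$.

\smallskip
\emph{Step 2. A randomized stopping rule.} Put $\Lambda_{t}=\int_{0}^{t}H_{s}\,ds$ and $\tau_{y}=\inf\{t:\Lambda_{t}>y\}\wedge T$. For each $y\geq0$ we have $C(T)-1\geq\E^{Q}(Y-M)_{\tau_{y}}$. The process $Y-M$ vanishes at $T$, and it is at least $(I/c)Y$ wherever $H>0$. Integrating over $y\in[0,m]$ and using $\one_{\{\Lambda\leq m\}}\geq1-\Lambda/m$, we obtain
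\begin{equation}\label{second}
\begin{split}
m(C(T)-1)&\geq\E^{Q}\int_{0}^{T}(Y_{t}-M_{t})\one_{\{\Lambda_{t}\leq m\}}H_{t}\,dt\\
&\geq\frac{I}{c}\Bigl(I-\frac{J}{m}\Bigr),
\end{split}
\end{equation}
where $J=\iint_{0<s<t<T}\E^{(t)}[H_{s}H_{t}]\,ds\,dt$. We will prove that
\begin{equation}\label{J}
J\leq27I^{2}\qquad\text{and}\qquad J\leq16I.
\end{equation}
Then $cJ=(1+I)J\leq43I^{2}$, and \eqref{second} with $m=86I/c$ gives $C(T)-1\geq I/172$.

\smallskip
\emph{Step 3. A two point estimate.} Let $\zeta$ be normal with mean $x\geq0$ and standard deviation $w\in(0,1]$, and let $\delta\geq0$. Since $|\varphi'|\leq1$,
\[
\E[\zeta\one_{\{\zeta>\delta\}}]=x\,\Phi\Bigl(\frac{x-\delta}{w}\Bigr)+w\,\varphi\Bigl(\frac{\delta-x}{w}\Bigr)\leq x+\varphi(\delta-x)\leq2x+\varphi(\delta).
\]
We apply this to the $Q^{(t)}$-law of $N_{t}$ given $N_{s}=y$. With $\Delta=\Delta_{s,t}$ and $\rho=\sqrt{A_{s}/A_{t}}$, it yields
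\[
\E^{(t)}[H_{s}H_{t}]\leq\sqrt{v_{s}v_{t}}\int_{\delta_{s}}^{\infty}y\,\varphi(y+\Delta)\bigl[2\rho(y+\Delta)+\varphi(\delta_{t})\bigr]dy.
\]
The first term can be integrated in $t$ explicitly, because $\partial_{t}\Delta_{s,t}=\rho\sqrt{v_{t}}$ and $\Delta_{s,T}=\beta_{s}$. In the second we use $y\leq y+\Delta$. Let $\mu(dt)=\varphi(\delta_{t})\sqrt{v_{t}}\,dt$, a measure of total mass $I$. We get $J\leq J_{1}+J_{2}$, where
\begin{align*}
J_{1}&=2\int_{0}^{T}\sqrt{v_{s}}\int_{\delta_{s}}^{\infty}y\,[\varphi(y)-\varphi(y+\beta_{s})]\,dy\,ds,\\
J_{2}&=\iint_{s<t}\varphi(\delta_{s}+\Delta_{s,t})\sqrt{v_{s}}\,ds\,\mu(dt).
\end{align*}

\smallskip
\emph{Step 4. The first inequality in \eqref{J}.} Clearly $J_{2}\leq I^{2}$. The inner integral in $J_{1}$ is at most $\varphi(\delta_{s})$. As $\varphi(y)-\varphi(y+\beta)\leq\varphi(y)(\beta y+\beta^{2}/2)$, it is also at most
\[
\varphi(\delta_{s})(\beta_{s}\delta_{s}+\beta_{s}^{2}/2)+\beta_{s}\Phi(-\delta_{s}).
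\]
We have $\beta_{s}\delta_{s}\leq L$ and $\Phi(-\delta_{s})\leq\frac32\varphi(\delta_{s})$. Using the first bound when $\beta_{s}>1$ and the second when $\beta_{s}\leq1$, we see that the inner integral is at most $\varphi(\delta_{s})(L+2\beta_{s})$.

Next, $\beta_{T}=0$, $\beta_{t}'\geq-\sqrt{v_{t}}$, and $\delta_{t}\leq1$ whenever $\beta_{t}>L$. Therefore
\[
(\beta_{s}-L)^{+}\leq\int_{s}^{T}\one_{\{\beta_{t}>L\}}\sqrt{v_{t}}\,dt\leq\frac{I}{\varphi(1)}\leq5I.
\]
So $L+2\beta_{s}\leq13I$ and $J_{1}\leq26I^{2}$.

\smallskip
\emph{Step 5. The second inequality in \eqref{J}.} The first bound of Step 4 on the inner integral gives $J_{1}\leq2I$. To estimate $J_{2}$, put $q=\theta_{t}/\theta_{s}\in(0,1)$. Then $\Delta=(1-q)\beta_{s}$, and for fixed $t$ we have $\sqrt{v_{s}}\,ds=\beta_{s}\,dq/q$. The definition of $\delta_{s}$ implies
\begin{equation}\label{L}
\delta_{s}\beta_{s}+\beta_{s}^{2}/2\geq L.
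\end{equation}
We cover the domain of integration by four sets.

(a) $q\leq1/L$. By \eqref{L}, $\delta_{s}\Delta+\Delta^{2}/2\geq(1-q)^{2}L\geq L-2$. Hence $\varphi(\delta_{s}+\Delta)\leq e^{2}\varphi(\delta_{s})/c$, and this set contributes at most $e^{2}I^{2}/c\leq8I$.

(b) $1/L<q\leq1/2$. Let $y=\delta_{s}+\beta_{s}$. Then $\delta_{s}+\Delta\geq y/2$, and $y^{2}\geq2L$ by \eqref{L}. Since $y^{3}\varphi(y/2)\leq4$,
\[
\beta_{s}\varphi(\delta_{s}+\Delta)\leq y\,\varphi(y/2)\leq2/L.
\]
The integral of $dq/q$ over this range is at most $L/2$, so the contribution is at most $I$.

(c) $q>1/2$ and $\beta_{s}\leq\sqrt{8L}$. If $\beta_{s}\leq\sqrt{L}$, then $\delta_{s}\geq\beta_{s}/2$, so $\beta_{s}\varphi(\delta_{s}+\Delta)\leq2\delta_{s}\varphi(\delta_{s})\leq1/2$. Otherwise $\beta_{s}\varphi(\delta_{s}+\Delta)\leq\sqrt{8L}\,\varphi((1-q)\sqrt{L})$. The contribution is at most
\[
I\int_{1/2}^{1}\Bigl(\frac12+\sqrt{8L}\,\varphi\bigl((1-q)\sqrt{L}\bigr)\Bigr)\frac{dq}{q}\leq\Bigl(\frac12+\sqrt8\Bigr)I\leq4I.
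\]

(d) $q>1/2$ and $\beta_{s}>\sqrt{8L}$. Here we fix $s$ and integrate in $t$ first. Since $A$ increases, $\beta_{t}\geq q\beta_{s}>\sqrt{2L}$, and thus $\delta_{s}=\delta_{t}=0$. In the variable $q\in(1/2,1)$ the measure $\mu$ has the density $\varphi(0)\theta_{s}\sqrt{A_{t}}$, which decreases in $q$, while $\varphi((1-q)\beta_{s})$ increases in $q$. Let $D_{s}=\{t:\theta_{s}/2<\theta_{t}<\theta_{s}\}$. The Chebyshev integral inequality gives
\[
\int_{D_{s}}\varphi(\Delta_{s,t})\,\mu(dt)\leq\mu(D_{s})\cdot2\int_{1/2}^{1}\varphi((1-q)\beta_{s})\,dq\leq\frac{\mu(D_{s})}{\beta_{s}}.
\]
Now $\sqrt{v_{s}}\,ds/\beta_{s}=-d\log\theta_{s}$, so by the Fubini theorem the contribution is at most $I\log2$.

Altogether $J\leq(2+8+1+4+1)I=16I$.
\end{proof}

For constant coefficients the bound $\inf_{c}(c+I(c))$ turns out to be asymptotically exact.

\begin{thm}\label{asym}
Let the uncertainty be unrestricted, and let $\kappa_{t}=\kappa$ and $|a_{t}|=\sigma>0$ be constant. Then, as $T\to\infty$,
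\[
C(T)\sim
\begin{cases}
\exp\Bigl(\dfrac{\sigma}{\kappa^{3/2}}\sqrt{\log T}-\dfrac{\sigma^{2}}{4\kappa^{3}}\Bigr),&\kappa>0,\\[3mm]
\dfrac23\,\varphi(0)\,\sigma\,T^{3/2},&\kappa=0,\\[3mm]
\dfrac{\varphi(0)\,\sigma}{\sqrt{2|\kappa|^{3}}}\,e^{|\kappa|T},&\kappa<0.
\end{cases}
\]
\end{thm}

\begin{proof}
\emph{The case $\kappa>0$.} Let $\bar\beta=\sigma/\sqrt{2\kappa^{3}}$. Then
\[
\sqrt{v_{t}}\leq\kappa\bar\beta,\qquad\beta_{t}=\bar\beta\sqrt{1-e^{-2\kappa t}}\,\bigl(1-e^{-\kappa(T-t)}\bigr)\leq\bar\beta.
\]
Fix $\varepsilon>0$, and take $y=\sqrt{2\log T}+\varepsilon$ and $c=\exp(\bar\beta y-\bar\beta^{2}/2)$. For large $T$ we have $\delta_{t}\geq y-\bar\beta>0$, so
\[
I(c)\leq\kappa\bar\beta T\varphi(y-\bar\beta)=c\,\kappa\bar\beta T\varphi(y)=o(c).
\]
Theorem \ref{main} gives $C(T)\leq(1+o(1))c$.

For the lower bound put $\zeta_{t}=Z_{t}^{(T)}/\sqrt{A_{t}}=N_{t}+\beta_{t}$. By \eqref{dY},
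\[
\E^{Q}Y_{\tau}=\E^{(T)}\exp(\beta_{\tau}\zeta_{\tau}-\beta_{\tau}^{2}/2).
\]
Choose a grid $t_{0}<\dots<t_{m}$ in $[T/3,2T/3]$ with step $\log^{2}T$ and $m\sim T/(3\log^{2}T)$. The normalized increments $g_{1},\dots,g_{m}$ of $Z^{(T)}$ along this grid are independent and standard normal under $Q^{(T)}$, and
\[
\E^{(T)}(\zeta_{t_{j}}-g_{j})^{2}\leq2A_{t_{j-1}}/A_{t_{j}}\leq2e^{-2\kappa\log^{2}T}.
\]
Hence $\max_{j}|\zeta_{t_{j}}-g_{j}|\to0$ in probability. Also $m\Phi(\varepsilon/2-\sqrt{2\log T})\to\infty$. So, with $Q^{(T)}$-probability tending to one, $\zeta_{t_{j}}\geq\sqrt{2\log T}-\varepsilon$ for some $j$. Stop at the first such $t_{j}$, and at $T$ if there is none. Since $\beta_{t_{j}}=\bar\beta+O(e^{-\kappa T/3})$, we get
\[
C(T)\geq(1-o(1))\exp\bigl(\bar\beta(\sqrt{2\log T}-\varepsilon)-\bar\beta^{2}/2\bigr).
\]
Letting $\varepsilon\to0$ in both bounds proves the first formula.

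\smallskip
\emph{The case $\kappa\leq0$.} The other two formulas say that $C(T)\sim I(1)=\varphi(0)\int_{0}^{T}\sqrt{v_{t}}\,dt$. The upper bound follows from Theorem \ref{main} with $c=1$. For the lower bound let $t_{0}=\sqrt{T}$ and $\tau=\inf\{s\geq t_{0}:N_{s}\geq0\}\wedge T$. By \eqref{dY},
\begin{equation}\label{surv}
\E^{Q}Y_{\tau}=1+\int_{t_{0}}^{T}\E^{(t)}[N_{t}^{-}\one_{\{\tau>t\}}]\sqrt{v_{t}}\,dt.
\end{equation}
Fix $t\in(t_{0},T)$. By \eqref{N} and time inversion of Brownian motion,
\[
\frac{N_{s}}{\sqrt{A_{s}}}=\frac{N_{t}}{\sqrt{A_{t}}}+w\Bigl(\frac1{A_{s}}-\frac1{A_{t}}\Bigr)-(\theta_{s}-\theta_{t}),\qquad0<s\leq t,
\]
where $w$ is a $Q^{(t)}$-Brownian motion independent of $N_{t}$. The ratio of the derivatives of $\theta_{s}$ and $1/A_{s}$ is $e^{-3\kappa s}A_{s}^{2}/\sigma^{2}$, which increases in $s$. Denote its value at $t_{0}$ by $m$. Then $\theta_{s}-\theta_{t}\geq m(1/A_{s}-1/A_{t})$ for $s\in[t_{0},t]$. The process $w(y)-my$ reaches a level $x>0$ with probability $e^{-2mx}$. Therefore, on $\{N_{t}<0\}$,
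\[
Q^{(t)}(\tau\leq t\mid N_{t})\leq\exp\bigl(-2m|N_{t}|/\sqrt{A_{T}}\bigr).
\]
If $\kappa=0$, then $m/\sqrt{A_{T}}=\sigma\sqrt{T}$. If $\kappa<0$, then $A$ is bounded and $m\to\infty$. In both cases the expectation on the right of \eqref{surv} tends to $\varphi(0)$ uniformly in $t$. Finally, $\int_{0}^{t_{0}}\sqrt{v_{t}}\,dt=o(I(1))$.
\end{proof}

{\bf Concluding remarks}

Theorem \ref{main} identifies the Hull--White models in which the horizon can be ignored at a bounded cost. Let $\beta_{t}^{\infty}=\sqrt{A_{t}}\int_{t}^{\infty}e^{-K_{s}}ds\in(0,\infty]$. Then $\sup_{T}C(T)<\infty$ if and only if
\[
\int_{0}^{\infty}\varphi\Bigl(\Bigl(\frac{\log c}{\beta_{t}^{\infty}}-\frac{\beta_{t}^{\infty}}{2}\Bigr)^{+}\Bigr)\sqrt{v_{t}}\,dt<\infty\qquad\text{for some }c>1.
\]
Indeed, this integral is the increasing limit of $I(c)$ as $T\to\infty$. If it is finite, then $C(T)\leq c+I(c)$ is bounded. If $C(T)$ is bounded, then $c^{*}$ stays below some fixed $c$, and so $I(c)\leq c-1$ for all $T$. For example, let $\kappa>0$ be constant and $|a_{t}|=\log^{-\alpha}(t+2)$ with $\alpha>0$. The integrand is then $\exp(-(\kappa^{3}\log^{2}c+o(1))\log^{2\alpha}t)$, so the cost is bounded exactly when $\alpha\geq1/2$.

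The cost is also visible at ordinary horizons. Stopping at a fixed date $s$ if $Y_{s}>M_{s}$, and at $T$ otherwise, gives $C(T)\geq2\Phi(\beta_{s}/2)$. For $\kappa=0$, $\sigma=0.01$, $T=30$ and $s=10$, this bound and $C(T)\leq1+I(1)$ yield $1.24<C(30)<1.44$.

\section{Model uncertainty with restrictions}

Now let $\mathcal{M}$ be the class of progressively measurable processes with values in a nonempty compact convex set $\Gamma\subset\mathbb{R}^{n}$, and write $C_{\Gamma}(T)$ for the cost \eqref{cost}. In this section $\kappa\geq0$, $a\neq0$ and $\lambda$ are constant, and $\sigma=|a|$. We use the variables
\[
u_{s}=\pi_{s}\Sigma_{s},\qquad\xi_{s}=\lambda+\eta_{s},\qquad z_{h}=a\int_{0}^{h}e^{-\kappa s}ds.
\]
All minima in $\xi$ are taken over $\lambda+\Gamma$. Define
\[
F(u,\xi,z)=(u+z)\cdot(\xi+z)-\frac{1-\gamma}{2}|u+z|^{2}.
\]
Formula \eqref{Y} reads $Y_{t}=\mathcal{E}(-\int z_{t-s}\,dW_{s}^{Q})_{t}$. With the $Q^{\eta}$-Brownian motion $W^{\eta}=W^{Q}-\int\xi^{\top}ds$, it gives
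\begin{equation}\label{power}
\begin{split}
(p(t)X_{t}^{\pi})^{\gamma}={}&\mathcal{E}\Bigl(\gamma\int(u_{s}+z_{t-s})\,dW_{s}^{\eta}\Bigr)_{t}\\
&\times\exp\Bigl(\gamma\int_{0}^{t}F(u_{s},\xi_{s},z_{t-s})\,ds\Bigr).
\end{split}
\end{equation}
Let $\xi^{*}(z)$ be the point of $\lambda+\Gamma$ nearest to $-z$, and put
\[
u^{*}(z)=\frac{\xi^{*}(z)+\gamma z}{1-\gamma},\qquad F^{*}(z)=\frac{|\xi^{*}(z)+z|^{2}}{2(1-\gamma)}.
\]
Since $(\xi^{*}(z)+z)\cdot(\xi-\xi^{*}(z))\geq0$ on $\lambda+\Gamma$, the pair $(u^{*}(z),\xi^{*}(z))$ is a saddle point of $F(\cdot,\cdot,z)$ with value $F^{*}(z)$. The stochastic exponential in \eqref{power} is a supermartingale, and it is a martingale if $u$ is bounded. It follows that $\log(p(t)V_{t}^{*})=\int_{0}^{t}F^{*}(z_{h})\,dh$, and that $u_{s}=u^{*}(z_{t-s})$ is optimal for the horizon $t$. This is the solution of \cite[Proposition 4.1]{Z}. It also follows that, for every bounded deterministic $u$,
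\begin{equation}\label{loss}
\log\frac{V_{t}^{*}}{V_{t}(\pi)}=\int_{0}^{t}\Bigl[F^{*}(z_{t-s})-\min_{\xi}F(u_{s},\xi,z_{t-s})\Bigr]ds.
\end{equation}

To treat an arbitrary strategy $\pi$, we compare it with a bounded deterministic $\hat u$, whose wealth we denote by $\hat X$. Let $d\hat Q=(\hat X_{T}/B_{T})\,dQ$. Under $\hat Q$ the process $\hat W=W^{Q}-\int\hat u^{\top}ds$ is a Brownian motion, and $G=X^{\pi}/\hat X$ is a positive supermartingale with $G_{0}=1$. Take any deterministic $\xi$ with values in $\lambda+\Gamma$. Applying \eqref{power} to $\hat X$ and using the Girsanov theorem, we get
\begin{equation}\label{comp}
\log\frac{V_{t}^{*}}{V_{t}(\pi)}\geq\int_{0}^{t}\bigl[F^{*}(z_{t-s})-F(\hat u_{s},\xi_{s},z_{t-s})\bigr]ds-\frac1\gamma\log\hat{\E}[\chi_{t}G_{t}^{\gamma}],
\end{equation}
where
\[
\chi_{t}=\mathcal{E}\Bigl(\int\bigl(\xi_{s}+\gamma z_{t-s}-(1-\gamma)\hat u_{s}\bigr)\,d\hat W_{s}\Bigr)_{t}.
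\]

\begin{thm}\label{restr}
Let $\kappa$, $a\neq0$ and $\lambda$ be constant, let $0<\gamma<1$, and let $\Gamma$ be nonempty, compact and convex.
\begin{enumerate}[\rm(i)]
\item If $\kappa>0$, put $\bar u=u^{*}(a/\kappa)$ and $\ell(h)=F^{*}(z_{h})-\min_{\xi}F(\bar u,\xi,z_{h})$. Then
\[
\lim_{T\to\infty}C_{\Gamma}(T)=\exp\int_{0}^{\infty}\ell(h)\,dh<\infty.
\]
For the strategy $\pi_{s}=\bar u\Sigma_{s}^{-1}$ the ratio $V_{t}^{*}/V_{t}(\pi)$ never exceeds this limit.
\item If $\kappa=0$, there are $k_{1},k_{2}>0$, depending on $a,\lambda,\gamma,\Gamma$, such that $k_{1}T^{3/2}\leq C_{\Gamma}(T)\leq k_{2}T^{3/2}$ for all large $T$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Write $\bar z=a/\kappa$ and $\bar\xi=\xi^{*}(\bar z)$. The functions $F^{*}(z)$, $\min_{\xi}F(\bar u,\xi,z)$ and $F(\bar u,\bar\xi,z)$ are locally Lipschitz and coincide at $\bar z$. At $z_{h}$ they therefore differ by $O(e^{-\kappa h})$. Thus $\ell$ is integrable. It is also nonnegative, so \eqref{loss} gives the upper bound and the last assertion.

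For the lower bound fix $m>0$. Let $\xi^{m}(h)$ be a Borel minimizer of $F(\bar u,\cdot,z_{h})$ for $h\leq m$, and let $\xi^{m}(h)=\bar\xi$ for $h>m$. We use \eqref{comp} with $\hat u=\bar u$ and $\xi_{s}=\xi^{m}(t-s)$. For $t\geq m$ the integral there equals $\int_{0}^{m}\ell(h)\,dh+O(e^{-\kappa m})$. Since $m$ is arbitrary, it is enough to find, for each $\pi$, a date $t\in[T/2,T]$ such that
\begin{equation}\label{goal}
\hat{\E}[\chi_{t}G_{t}^{\gamma}]\leq1+o(1)\qquad\text{as }T\to\infty,\text{ uniformly in }\pi.
\end{equation}
The integrand in $\chi_{t}$ is $\psi(t-s)$, where $\psi(h)=\xi^{m}(h)-\bar\xi+\gamma(z_{h}-\bar z)$ belongs to $L^{2}(0,\infty)$. So each moment of $\chi_{t}$ is bounded in $t$.

The function $t\mapsto\hat{\E}G_{t}^{\gamma}$ is nonincreasing with values in $[0,1]$. Hence there is an interval $[s,t]\subset[T/2,T]$ of length $\sqrt{T}$ over which it falls by at most $1/\lfloor\sqrt{T}/2\rfloor$. For every $\varepsilon>0$ there is $k_{\varepsilon}$ such that
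\[
(y^{\gamma}-1)^{+}\leq\varepsilon+k_{\varepsilon}\bigl(1+\gamma(y-1)-y^{\gamma}\bigr),\qquad y\geq0,
\]
because the last bracket is positive for $y\neq1$ and grows linearly. Substitute $y=G_{t}/G_{s}$ and multiply by $G_{s}^{\gamma}$. For $D=(G_{t}^{\gamma}-G_{s}^{\gamma})^{+}$ the supermartingale property gives
\[
\hat{\E}D\leq\varepsilon+k_{\varepsilon}\bigl(\hat{\E}G_{s}^{\gamma}-\hat{\E}G_{t}^{\gamma}\bigr).
\]
Thus $\hat{\E}D\to0$ uniformly in $\pi$. Since $\hat{\E}D^{1/\gamma}\leq1$, the same convergence holds in $L^{k}$ for $1<k<1/\gamma$, and so $\hat{\E}[\chi_{t}D]\to0$. Finally, by the H\"older inequality,
\[
\hat{\E}[\chi_{t}G_{s}^{\gamma}]\leq\bigl\|\hat{\E}[\chi_{t}\mid\mathcal{F}_{s}]\bigr\|_{1/(1-\gamma)}\leq\exp\Bigl(\frac{\gamma}{2(1-\gamma)}\int_{\sqrt{T}}^{\infty}|\psi(h)|^{2}dh\Bigr),
\]
which tends to $1$. This proves \eqref{goal}.

\smallskip
(ii) Now $z_{h}=ha$. The letter $k$ denotes positive constants which depend only on $a,\lambda,\gamma,\Gamma$.

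Fix $\pi$. For $t\in[T/2,T]$ use \eqref{comp} with $\hat u_{s}=u^{*}(z_{t-s})$ and $\xi_{s}=\xi^{*}(z_{t-s})$ for $s\leq t$. The integral vanishes and $\chi_{t}=1$, so
\[
(V_{t}(\pi)/V_{t}^{*})^{\gamma}\leq\hat{\E}G_{t}^{\gamma}\leq\hat{\E}G_{T/2}^{\gamma}.
\]
Under $\hat Q$ the variable $\zeta=aW_{T/2}^{Q}/(\sigma\sqrt{T/2})$ is normal with variance $1$. Its mean $m_{t}$ is continuous in $t$, and since $\xi^{*}$ is bounded,
\[
m_{T}-m_{T/2}=\frac{\gamma\sigma}{1-\gamma}\,(T/2)^{3/2}+O(\sqrt{T}).
\]
Let $g(y)=e^{-(1-\gamma)y^{2}/2}$. Then $\hat{\E}[g(\zeta-m_{t})^{-\gamma/(1-\gamma)}]=(1-\gamma)^{-1/2}$, and the H\"older inequality gives
\[
\frac{V_{t}(\pi)}{V_{t}^{*}}\leq k\,\hat{\E}[G_{T/2}\,g(\zeta-m_{t})]=k\,\E^{Q}\Bigl[\frac{X_{T/2}^{\pi}}{B_{T/2}}\,g(\zeta-m_{t})\Bigr].
\]
If we replace $m_{t}$ by a real variable $m$, the last expectation has integral at most $\int g$ over $m\in\mathbb{R}$. So it is at most $\int g/(m_{T}-m_{T/2})$ at some point of $[m_{T/2},m_{T}]$, and this point equals $m_{t}$ for some $t$. This proves the lower bound.

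For the upper bound let $z=z_{h}$ and $z'=z_{h+\varepsilon}$ with $0\leq\varepsilon\leq1$. Put $u'=u^{*}(z')$ and $\xi'=\xi^{*}(z')$, and let $\xi$ minimize $F(u',\cdot,z)$. Then $(u'+z)\cdot(\xi-\xi')\leq0$ and $u'+z=ha/(1-\gamma)+O(1)$. As $\Gamma$ is bounded, this implies $a\cdot(\xi-\xi')\leq k/(1+h)$. Since $(u'+z')\cdot(\xi-\xi')\geq0$,
\[
F(u',\xi,z)-F(u',\xi',z)=(u'+z'-\varepsilon a)\cdot(\xi-\xi')\geq-\frac{k\varepsilon}{1+h}.
\]
The maximizer of the quadratic function $F(\cdot,\xi',z)$ differs from $u'$ by $\gamma\varepsilon a/(1-\gamma)$, and its maximum is at least $F^{*}(z)$. Hence $F(u',\xi',z)\geq F^{*}(z)-k\varepsilon^{2}$. By \eqref{loss}, the strategy which is optimal for the horizon $t+\varepsilon$ satisfies
\[
\log(V_{t}^{*}/V_{t}(\pi))\leq k\bigl(\varepsilon\log(1+T)+\varepsilon^{2}T\bigr),\qquad t\leq T.
\]
This is bounded for $\varepsilon\leq T^{-1/2}$. Let $m=\lceil T^{3/2}\rceil$. Divide the capital equally among the strategies which are optimal for the horizons $jT/m$, $j=1,\dots,m$, and move each part to the bank account after its horizon. The total wealth is at least $1/m$ times the wealth of each of these strategies, so $C_{\Gamma}(T)\leq km$.
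\end{proof}

For example, let $\kappa>0$ and let $\Gamma$ be the ball with centre $0$ and radius $R\geq\max(|\lambda|,|\lambda+a/\kappa|)$. Then $F^{*}(z_{h})=0$ and $\bar u=-a/\kappa$, and Theorem \ref{restr} gives
\[
\lim_{T\to\infty}C_{\Gamma}(T)=\exp\Bigl(\frac{R\sigma+a\cdot\lambda}{\kappa^{2}}+\frac{(3-\gamma)\sigma^{2}}{4\kappa^{3}}\Bigr).
\]
For each fixed horizon, all these balls lead to the same saddle point and the same value as the unrestricted game. Nevertheless, the limiting cost of not knowing the horizon grows exponentially in $R$.

\end{document}
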